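# Exact Limits of Bias Reduction by Polynomially Transformed Flat-top Series Estimators of a Positive Density on Compact Support

Claude

*Autonomous unpublished manuscript*

The estimation of a smooth, strictly positive density on $[0,1]$ from i.i.d. data is considered. The Transformed Flat-top Series estimator of Wang and Politis reduces boundary bias through an increasing polynomial that makes the transformed density periodic. We determine the least degree that, for every such density, makes the transformed density and its first $k-1$ derivatives agree at the two endpoints. It is $2k$ for odd $k$ and $2k+1$ for even $k$. This yields the exact worst-case $L^q$ rate of the estimator, in probability, for every degree $m\ge2$ and every $1\le q\le\infty$. The lower bound holds on an open set of densities, even when the polynomial and the global bandwidth are chosen with knowledge of both the sample and the true density. A data-based polynomial attains it. In particular, degrees two, three and four all have worst-case integrated squared error of order $n^{-3/4}$. We also show that a compact Lipschitz $k$-parameter family of diffeomorphisms generically meets at most $k$ matching conditions, and that an explicit non-polynomial $k$-parameter family always meets $k$.

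**Keywords:** Nonparametric Density Estimation; Boundary Bias; Saturation; Monotone Polynomials; Lower Bounds.

**AMS Subject Classification:** 62G07; 62G20; 42A10.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with a smooth, strictly positive density $f$ on $[0,1]$. A Fourier series estimator treats $f$ as periodic. Its bias is therefore limited by the first derivative of $f$ that takes different values at $0$ and $1$, however smooth $f$ is in between.

Many boundary corrections are available. Boundary kernels and local polynomials were studied by Jones (1993), Cheng, Fan, and Marron (1997), and Cattaneo, Jansson, and Ma (2020). Bertin, El Kolei, and Klutchnikoff (2019) obtained adaptive minimax rates on bounded domains. Limits of one particular correction, the beta kernel, were found by Bertin and Klutchnikoff (2011). For trigonometric series, Hall (1981) gave error expansions, and Eubank and Speckman (1990) corrected the boundary in regression by adding a polynomial. Flat-top series, which exploit any amount of periodic smoothness, are due to Politis (2001); see also Tsuruta (2026).

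The closest work uses transformations. Marron and Ruppert (1994) chose a map $g$, for instance a quartic polynomial, so that the density $f_Y$ of $Y=g(X)$ has zero slope at the endpoints, and then applied reflection. Wang and Politis (2022) chose $g$ so that $f_Y$ wraps around continuously, and then applied a flat-top series. For positive densities their implementation uses a quadratic $g$.

This paper asks how much a richer transformation can gain. A polynomial transformation of degree $m$ has $m-1$ free coefficients, so one might expect it to remove $m-1$ jumps. We show that the number it can guarantee is only

$$
\kappa(m)=\begin{cases} m/2-1, & m \text{ divisible by } 4,\\ \lfloor m/2\rfloor, & \text{otherwise.}\end{cases}\tag{1}
$$

The obstruction is an identity. For suitable densities, one derivative of the quantile function of $Y$ has a jump that no polynomial of the given degree can change. We turn this identity into a lower bound on the actual error, valid simultaneously for all these polynomials and all global bandwidths, and we prove a matching upper bound. Table 1 lists the first cases. We know of no earlier lower bound of this kind for the method.

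| Degree $m$ | $\kappa(m)$ | Integrated squared error | Uniform error |
|---|---|---|---|
| 2, 3, 4 | 1 | $n^{-3/4}$ | $(\log n/n)^{1/3}$ |
| 5 | 2 | $n^{-5/6}$ | $(\log n/n)^{2/5}$ |
| 6, 7, 8 | 3 | $n^{-7/8}$ | $(\log n/n)^{3/7}$ |
| 9 | 4 | $n^{-9/10}$ | $(\log n/n)^{4/9}$ |

Table 1. Best rates in probability that hold for every smooth positive density.

Section 2 contains background. Section 3 finds the exact degree, and Section 4 gives the lower bound. General parametric families are treated in Section 5, and matching upper bounds in Section 6. Section 7 concludes. Proofs are collected in the Appendix.

## 2. Background on Transformed Flat-top Estimators

### 2.1. Review of the Estimator

Let $\mathcal F^r$ be the set of strictly positive densities in $C^r[0,1]$, with the $C^r$ topology, and let $F$ be the distribution function of $f$.

A *transformation* is a function $g\in C^\infty[0,1]$ with $g(0)=0$, $g(1)=1$, and $g'>0$ except at finitely many points. A family of transformations is *compact* if it is compact in $C^\infty[0,1]$. The family $\mathcal G_m$ of all polynomial transformations of degree at most $m$ is compact. No lower bound on $g'$ is imposed.

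Fix $c_0\in(0,1]$. A *flat-top function* is a real even function $\omega$ that equals $1$ on $[-c_0,c_0]$ and vanishes outside $[-1,1]$. With bandwidth $h>0$, the Transformed Flat-top Series estimator is

$$
\hat f(x;g,h,\omega)=g'(x)\sum_{s\in\mathbb Z}\omega(hs)\Big\{\frac1n\sum_{j=1}^n e^{-2\pi\mathrm i s g(X_j)}\Big\}e^{2\pi \mathrm i s g(x)}.\tag{2}
$$

Error is measured in the norm $\|\cdot\|_q$ of $L^q[0,1]$, where $1\le q\le\infty$. Put $\ell_n=1$ if $q<\infty$ and $\ell_n=\log n$ if $q=\infty$, and write

$$
\rho_n(\beta)=(\ell_n/n)^{\beta/(2\beta+1)}.
$$

This is the classical minimax rate for smoothness $\beta$.

### 2.2. The Order of a Transformation

For a function $G$ and an endpoint $e\in\{0,1\}$, let

$$G_e(t)=\sum_{j\ge1}G^{(j)}(e)\,t^j/j!$$

be its centered Taylor series. Such series are used formally, and only up to the order for which the derivatives exist. The coefficient of $t^j$ is denoted by $[t^j]$, and inverses are compositional.

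The quantile function of $Y=g(X)$ is $Q=g\circ F^{-1}$. Define

$$
\Delta_j(g)=\frac{Q^{(j)}(1)-Q^{(j)}(0)}{j!}=[t^j]\big(g_1\circ F_1^{-1}-g_0\circ F_0^{-1}\big).\tag{3}
$$

DEFINITION 2.1 *A transformation $g$ has order $k$ for $f$ if $\Delta_1(g)=\dots=\Delta_k(g)=0$.*

When $g'(0)$ and $g'(1)$ are positive, inverting the two series shows that order $k$ is equivalent to

$$f_Y^{(j)}(0)=f_Y^{(j)}(1),\qquad 0\le j<k.$$

Orders one and two are thus the targets (27) and (13) of Wang and Politis (2022).

Formula (3) has two advantages: it is linear in $g$, and it still makes sense when $g'$ vanishes at an endpoint. For $j\le k$ it involves $f$ only through the *boundary data* $f^{(i)}(0),f^{(i)}(1)$, $i<k$.

REMARK 2.2 For a compact family $\mathcal G$, the quantity $\min_{g\in\mathcal G}\max_{j\le k}|\Delta_j(g)|$ is continuous in the boundary data. Hence the densities for which no member of $\mathcal G$ has order $k$ form an open subset of $\mathcal F^{k-1}$.

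### 2.3. Two Classical Results

The Lagrange inversion formula (see Gessel 2016) states that, for formal series $G$ and $H$ with $H(0)=0\ne H'(0)$,

$$
[t^k]\,G\circ H^{-1}=\frac1k[t^{k-1}]\,G'(t)\{t/H(t)\}^k.\tag{4}
$$

Next, let $V(t)$ be the empirical distribution function of $n$ independent uniform variables, minus $t$. Komlós, Major, and Tusnády (1975) proved that, on a suitable probability space, there are standard Brownian motions $W_n$ with

$$
\sup_{0\le t\le1}\big|V(t)-n^{-1/2}\{W_n(t)-tW_n(1)\}\big|=O_p(n^{-1}\log n).\tag{5}
$$

## 3. Exact Degree of the Polynomial Transformation

Let $d(k)=2k$ for odd $k$ and $d(k)=2k+1$ for even $k$. For $m\ge2$, the number $\kappa(m)$ in (1) is the largest $k$ with $d(k)\le m$.

The following lemma contains the obstruction. It combines (4) with the integration by parts behind the classical two-point Hermite quadrature rule (see Lanczos 1956).

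LEMMA 3.1 *Let $P$ be a polynomial of degree exactly $k\ge1$ with $P(0),P(1)>0$. Assume $P$ is orthogonal on $[0,1]$ to all polynomials of degree less than $m-k$. Put*

$$
A_e(t)=\sum_{i=0}^{k-1}(-1)^i(k-1-i)!\,P^{(i)}(e)\,t^i,\qquad e=0,1,
$$

*and suppose the boundary data of $f$ are given by*

$$F_e(t)\equiv tA_e(t)^{-1/k}\pmod{t^{k+1}},\qquad e=0,1.$$

*Then every polynomial $g$ of degree at most $m$ with $g(0)=0$ and $g(1)=1$ satisfies*

$$
\Delta_k(g)=(-1)^{k-1}P^{(k)}/k\ne0 .
$$

THEOREM 3.2 *Let $k\ge1$.*

*(a) For every $f\in\mathcal F^{k-1}$, some $g\in\mathcal G_{d(k)}$ with $g'>0$ on $[0,1]$ has order $k$.*

*(b) There is an $f\in\mathcal F^\infty$ for which no member of $\mathcal G_{d(k)-1}$ has order $k$. The same holds throughout a neighborhood of $f$ in $\mathcal F^{k-1}$.*

EXAMPLE 3.3 Let $f(x)=\frac72\{x^6+(1-x)^6\}$, the equal mixture of Beta(7,1) and Beta(1,7). Then

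$$
Q''(1)-Q''(0)=\tfrac4{49}\{g''(1)-g''(0)-6g'(1)-6g'(0)\}.
$$

The expression in braces equals $-12$ for each of $x,x^2,x^3,x^4$. The jump is therefore $-48/49$ for every $g\in\mathcal G_4$. So no quartic meets target (13) of Wang and Politis. Nor does any quartic meet the Marron–Ruppert target, which requires $Q''(0)=Q''(1)=0$. The quintic with $g'(x)=1-6x(1-x)+30x^2(1-x)^2$ meets both.

For large $m$, the loss of about half the degree occurs near every density, including the uniform one.

THEOREM 3.4 *Let $l\ge1$ and $m\ge2l$. Every $f\in\mathcal F^\infty$ is a $C^{l-1}$ limit of densities in $\mathcal F^\infty$ for which no member of $\mathcal G_m$ has order $\lceil m/2\rceil+l$.*

## 4. Lower Bound for the Transformed Flat-top Series Estimator

Failure of exact matching does not by itself give a rate. A transformation depending on $n$ could trade one jump against another, or let its slope tend to zero at the endpoints. It could also be tuned to the noise in the sample. The next theorem shows that none of these improves the rate.

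THEOREM 4.1 *Let $\mathcal G$ be a compact family, $k\ge1$ and $f\in\mathcal F^{k+1}$. Assume that no member of $\mathcal G$ has order $k+1$ for $f$. Let $1\le q\le\infty$ and $\beta=k+1/q$. There is a constant $c>0$, depending only on $f,\mathcal G,k,q,c_0$, with the following properties.*

*(a) For all $N\ge1$, all $g\in\mathcal G$, and all real trigonometric polynomials $T$ of period one and degree at most $N$,*

$$
\|(T\circ g)\,g'-f\|_q\ge cN^{-\beta}.
$$

*(b) On events whose probability tends to one,*

$$
\inf_{g\in\mathcal G}\ \inf_{h>0}\ \inf_{\omega}\ \|\hat f(\cdot\,;g,h,\omega)-f\|_q\ge c\,\rho_n(\beta),
$$

*where $\omega$ ranges over all flat-top functions with the given $c_0$.*

The infima are taken after the sample is drawn. Part (b) therefore covers cross-validation, the empirical rule of Politis (2003), and every other selection method. For the density of Example 3.3, the integrated squared error with degree at most four is at least of order $n^{-3/4}$. An ordinary second-order boundary kernel achieves $n^{-4/5}$.

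REMARK 4.2 Theorem 4.5 of Wang and Politis (2022) states a boundary bias of order $h^2$, after the target has been relaxed to order one. That conclusion needs order two.

To see this, let $f$ be smooth and let $g$ have order one with $g'>0$. Put $J=f_Y'(1)-f_Y'(0)$. The Fourier coefficients of $f_Y$ are $J/(2\pi s)^2+O(|s|^{-3})$. For continuous $\omega$, the bias of (2) at zero is therefore

$$
-\frac{g'(0)J}{2\pi^2}\,h\int_0^\infty\frac{1-\omega(t)}{t^2}\,dt+o(h).
$$

The integral is positive when $\omega\le1$, as it is for their flat-top function. For their quadratic $g$, we have $J\neq0$ for all densities near Example 3.3, including those with $f(0)\ne f(1)$. This remark does not affect their statement at fixed interior points.

## 5. General Parametric Transformations

Counting parameters gives the right answer once the family need not be polynomial. The assumption in part (a) below is a version of Condition 3.2 of Wang and Politis (2022).

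THEOREM 5.1 *Let $k\ge1$.*

*(a) Let $\Theta\subset\mathbb R^k$ be compact. Let $\{g_\theta:\theta\in\Theta\}$ be a compact family with $g_\theta'>0$ on $[0,1]$, such that $\theta\mapsto g_\theta$ is Lipschitz into $C^{k+1}[0,1]$. For $f$ in an open dense subset of $\mathcal F^{k+1}$, no $g_\theta$ has order $k+1$. Theorem 4.1 applies to all these densities.*

*(b) Define transformations by*

$$
g_\theta'(x)\propto\exp\{(1-x)^k(\theta_0+\theta_1x+\dots+\theta_{k-1}x^{k-1})\},\qquad\theta\in\mathbb R^k.\tag{6}
$$

*For every $f\in\mathcal F^{k-1}$, exactly one $\theta$ gives order $k$. It is determined by*

$$
\sum_{j<k}\theta_jt^j\equiv(1-t)^{-k}\log\,(F_1^{-1}\circ F_0)'(t)\pmod{t^k}.\tag{7}
$$

## 6. Selection of the Transformation and Exact Rates

Fix $k\ge1$ and let $b=n^{-1/(2k+1)}$. For $0\le j<k$, let $p_j$ be the polynomial of degree less than $k$ with $\int_0^1t^ip_j(t)\,dt=i!\,\mathbf 1\{i=j\}$ for $0\le i<k$. Estimate $f^{(j)}(0)$ by the usual boundary kernel estimator

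$$
\frac1{nb^{j+1}}\sum_{i=1}^np_j(X_i/b)\,\mathbf 1\{X_i\le b\}.
$$

Estimate $f^{(j)}(1)$ by $(-1)^j$ times the same expression computed from the $1-X_i$.

If either estimated endpoint value is not positive, let $\hat g$ be the identity. Otherwise insert the estimated boundary data in one of the following rules.

1. For a given $m\ge d(k)$, let $\hat g$ maximize $\min_x g'(x)$ over $g\in\mathcal G_m$, subject to the linear constraints $\Delta_1(g)=\dots=\Delta_k(g)=0$. Break ties by least $L^2$ norm.
2. Let $\hat g$ be given by (6) and (7).

The same sample is then used in (2).

THEOREM 6.1 *Let $r\in\{k,k+1\}$, $f\in\mathcal F^r$, $1\le q\le\infty$ and $\beta=\min(r,k+1/q)$. Let $\omega$ be an infinitely differentiable flat-top function, and let $1/h=\lceil(n/\ell_n)^{1/(2\beta+1)}\rceil$. Under either rule,*

$$
\|\hat f(\cdot\,;\hat g,h,\omega)-f\|_q=O_p\{\rho_n(\beta)\}.
$$

Since $d(\kappa(m))\le m<d(\kappa(m)+1)$, Theorems 3.2, 4.1 and 6.1 combine to give the main conclusion.

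COROLLARY 6.2 *Let $m\ge2$ and $c_0<1$, and consider the estimators (2) with $g\in\mathcal G_m$.*

*(a) For $1\le q\le\infty$, a data-based estimator has $L^q$ error $O_p\{\rho_n(\kappa(m)+1/q)\}$ for every $f\in\mathcal F^{\kappa(m)+1}$. On an open set of such densities, which contains infinitely differentiable ones, no choice of $g$, $h$ and $\omega$ gives a faster rate.*

*(b) For $1<q\le\infty$ and an integer $r\ge2$, the rate $O_p\{\rho_n(r)\}$ can be attained for every $f\in\mathcal F^r$ if and only if $m\ge d(r)$.*

For the necessity in (b), note that $m<d(r)$ implies $\kappa(m)+1/q<r$.

## 7. Conclusion

For smooth positive densities, a polynomial transformation of degree $m\ge2$ guarantees boundary bias of order $h^{\kappa(m)}$ and no better. The first improvement on the quadratic occurs at degree five. The family (6) obtains one order per parameter, which is generically the most possible under the conditions of Theorem 5.1.

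The lower bounds concern the estimator (2), with i.i.d. data and a global bandwidth. Local bandwidths, clipping of negative values, and densities that vanish at an endpoint are not covered.

## Appendix

Positive constants $c,C$ may change from line to line. They do not depend on $n$, on $N$, or on the member of the family under consideration. In integrals over $\mathbb R$, the density $f_Y$ is extended periodically. When $g'(0),g'(1)>0$, we write

$$J_j=f_Y^{(j)}(0)-f_Y^{(j)}(1).$$

### A.1. Proofs for Section 3

**Proof of Lemma 3.1.** By (4),

$$
k\,[t^k]\,g_e\circ F_e^{-1}=[t^{k-1}]\,g_e'(t)A_e(t)=\sum_{j=1}^k(-1)^{k-j}g^{(j)}(e)P^{(k-j)}(e).
$$

Integrating by parts $k$ times gives

$$
P^{(k)}=\int_0^1g'P^{(k)}=\sum_{j=1}^k(-1)^{j-1}\Big[g^{(j)}P^{(k-j)}\Big]_0^1+(-1)^k\int_0^1g^{(k+1)}P .
$$

The last integral vanishes, because $g^{(k+1)}$ is zero or has degree less than $m-k$. Comparing the two displays proves the lemma. ∎

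**Proof of Theorem 3.2.** (a) Let $H$ be the Hermite interpolant of degree at most $2k-1$ to the boundary data of $f$. A primitive of $H$ has the same centered series as $F$, modulo $t^{k+1}$, at both endpoints. It is therefore annihilated by $\Delta_1,\dots,\Delta_k$. Put

$$
w(x)=\begin{cases}x^k(1-x)^k,&k\text{ even},\\ x^{k-1}(1-x)^{k-1}\{f(0)^k(1-x)+f(1)^kx\},&k\text{ odd}.\end{cases}
$$

For even $k$, the centered series of a primitive of $w$ vanish modulo $t^{k+1}$. For odd $k$ they equal $f(e)^kt^k/k$, and composition with $F_e^{-1}$ gives $t^k/k$ at both endpoints. In either case this primitive is also annihilated by $\Delta_1,\dots,\Delta_k$.

Now $H>0$ near the endpoints and $w>0$ on $(0,1)$. Hence $H+\lambda w>0$ on $[0,1]$ for large $\lambda$. Taking $g'$ proportional to $H+\lambda w$ gives a transformation of order $k$ and degree at most $d(k)$.

(b) Let $L_j$ be the Legendre polynomials on $[0,1]$, normalized by $L_j(1)=1$, so that $L_j(0)=(-1)^j$. For even $k$, use Lemma 3.1 with $P=L_k$ and $m=2k$. For odd $k$, use $P=L_k+2L_{k-1}$ and $m=2k-1$; here $P(0)=1$ and $P(1)=3$. In both cases $m=d(k)-1$.

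Any boundary data with positive endpoint values belong to some $f\in\mathcal F^\infty$: use the Taylor polynomials on two short end intervals, and fill in the middle positively with total mass one. Openness follows from Remark 2.2. ∎

**Proof of Theorem 3.4.** Let $k=\lceil m/2\rceil+l\ge2l$, and let $\mathcal V$ be the span of $L_{k-2l},\dots,L_{k-1}$.

The map $v\mapsto(v^{(i)}(e))_{i<l,\,e=0,1}$ is a bijection from $\mathcal V$ to $\mathbb R^{2l}$. Indeed, a nonzero element of its kernel would be $x^l(1-x)^lp(x)$ with $\deg p<k-2l$. It would then be orthogonal to $p$, which is impossible.

We can therefore choose $P\in L_k+\mathcal V$ with

$$A_e(t)\equiv\{t/F_e(t)\}^k\pmod{t^l},\qquad e=0,1.$$

Then $P(0),P(1)>0$. Since $m-k\le k-2l$, the polynomial $P$ satisfies the assumptions of Lemma 3.1. The boundary data prescribed by that lemma agree with those of $f$ for derivatives of order less than $l$.

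Let $\chi$ be a smooth cutoff equal to one near zero. The remaining data can be imposed by adding to $f$ fixed multiples of $(x-e)^j\chi((x-e)/\delta)$, for $l\le j<k$. These terms have $C^{l-1}$ norm $O(\delta)$. Restore total mass one with a small multiple of a fixed interior bump, and let $\delta\to0$. ∎

### A.2. Proof of Theorem 4.1(a)

Suppose the claim fails. Then there is a sequence of triples $(N,g,T)$ with

$$
\varepsilon:=\|(T\circ g)g'-f\|_q=o(N^{-k-1/q}).
$$

We may assume $N\to\infty$, since a bounded sequence of degree bounds can be replaced by a slowly growing one. We show that, along a subsequence,

$$
\max_{j\le k+1}|\Delta_j(g)|\to0.\tag{A1}
$$

By compactness, this contradicts the hypothesis. Put

$$\eta=\min\{g'(0),g'(1)\},\qquad \alpha=\frac1{4(2k+3)}.$$

After passing to a subsequence, one of the following two cases holds throughout.

**Case 1: $\eta<N^{-\alpha}$.** Let $S(y)=\int_0^yT$ and $\Phi=S\circ g$. Eventually $\|T\|_1=\|\Phi'\|_1\le2$. The Fourier coefficients of $T$ are then bounded by $2$, so $\|S^{(j)}\|_\infty\le C_jN^j$ for $j\ge1$.

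We first prove a local estimate. Fix $0\le a\le1/4$ and $\gamma>1-a$, and put $R=N^{-\gamma}$. If $g'(e)\le CN^{-a}$, then

$$
|\Phi^{(j)}(e)-F^{(j)}(e)|\le C\big(\varepsilon R^{1-j-1/q}+R^{k+2-j}\big),\qquad1\le j\le k+1.\tag{A2}
$$

To see this, work on the subinterval of $[0,1]$ of length $R$ adjoining $e$. There $g'\le CN^{-a}$. In Faà di Bruno's formula for $\Phi^{(l)}$, a block of size one contributes at most $CN^{1-a}$. A block of size $i\ge2$ contributes at most $CN\le CN^{(1-a)i}$. Hence $|\Phi^{(l)}|\le C_lN^{(1-a)l}$.

Fix $l\ge k+2$ so large that $N^{(1-a)l}R^l\le R^{k+2}$, and let $E=\Phi-F-\Phi(e)+F(e)$. By Taylor's theorem, $E$ is within $CR^{k+2}$ of a polynomial of degree less than $l$ that has the same first $k+1$ derivatives at $e$. By Hölder's inequality, $|E|\le\varepsilon R^{1-1/q}$. Rescaling to the unit interval and using equivalence of norms on polynomials of degree less than $l$ gives (A2).

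By symmetry, assume $g'(0)<N^{-\alpha}$. Apply (A2) at $0$ with $a=\alpha$ and $\gamma=1-\alpha/2$. Since $R\ge1/N$,

$$
\Phi^{(j)}(0)\to F^{(j)}(0),\qquad1\le j\le k+1.\tag{A3}
$$

In particular $T(0)g'(0)\to f(0)>0$, so $T(0)\ge cN^\alpha$.

Next apply (A2) at $1$ with $a=0$, $\gamma=1+\alpha$ and $j=1$. Since $k\ge1$, it gives $T(0)g'(1)=\Phi'(1)\to f(1)$. Therefore $g'(1)\le CN^{-\alpha}$, and the argument for (A3) applies at $1$ as well.

Periodicity of $T$ gives $\Phi_e=S_0\circ g_e$ at both endpoints. These series are invertible because $\Phi'(e)\ne0$. Thus

$$
g_0\circ\Phi_0^{-1}=S_0^{-1}=g_1\circ\Phi_1^{-1}.
$$

Modulo $t^{k+2}$, the coefficients of $g_e$ are bounded and $\Phi_e^{-1}\to F_e^{-1}$. This proves (A1).

**Case 2: $\eta\ge N^{-\alpha}$.** Within distance $c\eta$ of either endpoint we have $g'\ge\eta/2$. The images of these two intervals contain $[0,\delta]$ and $[1-\delta,1]$, where $\delta=c'\eta^2\ge c'N^{-1/2}$. Differentiating $F_Y=F\circ g^{-1}$ shows that, on these images,

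$$
|f_Y^{(j)}|\le C\eta^{-(2k+3)}\le CN^{1/4},\qquad0\le j\le k+1.\tag{A4}
$$

We isolate each jump with a test function. Let $\psi(t)=\int\varphi(\xi)e^{2\pi\mathrm i\xi t}d\xi$, with $\varphi$ smooth, complex valued and compactly supported in $(1,2)$. Then $\psi$ is a Schwartz function, all its moments over $\mathbb R$ vanish, and

$$
\int_0^\infty t^\nu\psi(t)\,dt=\nu!\int\varphi(\xi)(-2\pi\mathrm i\xi)^{-\nu-1}d\xi .
$$

The functions $\xi^{-\nu-1}$ are linearly independent. So for each $0\le j\le k$ there is such a function $\psi_j$ with

$$\int_0^\infty t^\nu\psi_j(t)\,dt=\nu!\,\mathbf 1\{\nu=j\},\qquad0\le\nu\le k.$$

Expand $f_Y$ to degree $k$ on each side of zero, using (A4). The region $|y|>\delta$ contributes less than any power of $1/N$, because $N\delta\ge c'N^{1/2}$ and $f_Y$ has mass one on each period. Therefore

$$
I_j:=\int_{\mathbb R}f_Y(y)N\psi_j(Ny)\,dy=J_jN^{-j}+O(N^{-k-3/4}).
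$$

The same integral with $T$ in place of $f_Y$ is zero, since $T$ has degree at most $N$. Let $\Psi(y)=\sum_{l\in\mathbb Z}N|\psi_j(N(y+l))|$. Changing variables gives

$$
|I_j|\le\int_0^1|(T\circ g)g'-f|\;\Psi\circ g .
$$

We have $\|\Psi\circ g\|_\infty\le CN$. We also have $\|\Psi\circ g\|_1\le C/\eta$: near the endpoints use $g'\ge\eta/2$, and elsewhere use $\Psi\le C$ on $[\delta,1-\delta]$. Hölder's inequality yields $|I_j|\le C\varepsilon N^{1/q}/\eta$. Consequently

$$
|J_j|\le N^{j-k}\{o(1)/\eta+O(N^{-3/4})\}.
$$

Thus $J_j\to0$ for $j<k$, and $\eta J_k\to0$.

By symmetry, assume $\eta=g'(1)$. Modulo $t^{k+2}$, put

$$
D(t)=Q_0^{-1}(t)-Q_1^{-1}(t)=\sum_{j=0}^kJ_j\frac{t^{j+1}}{(j+1)!}.
$$

Then $Q_1(t)=Q_0\{t+D(Q_1(t))\}$. The coefficients of $Q_0$ and $Q_1$ are bounded, and $Q_1'(0)=\eta/f(1)$. The coefficients of $D\circ Q_1$ up to degree $k+1$ are therefore

$$O\big(\max_{j<k}|J_j|+\eta^{k+1}|J_k|\big)=o(1).$$

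Hence $Q_1-Q_0\to0$ modulo $t^{k+2}$, which is (A1). ∎

### A.3. Oscillation of the Empirical Process

Controlling a density estimator through oscillations of the empirical process is classical; see Stute (1982). Here it provides a single event that serves all transformations.

Let $V$ be the process in (5) formed from $F(X_1),\dots,F(X_n)$, extended periodically. For fixed $\beta\ge1$, put

$$
M=\lceil(n/\ell_n)^{1/(2\beta+1)}\rceil,\qquad\sigma=\{\ell_n/(nM)\}^{1/2}.
$$

Both $M\sigma$ and $M^{-\beta}$ have the order of $\rho_n(\beta)$.

Let $R_j$ be the oscillation of $V$ on the cell $[(j-1)/M,j/M]$. For an integer $A\ge1$, let

$$\xi_j=V((j+A)/M)-V(j/M).$$

Write $|v|_{q,B}=(M^{-1}\sum_{j\in B}|v_j|^q)^{1/q}$, with the maximum when $q=\infty$. We omit $B$ when $B=\{1,\dots,M\}$.

LEMMA A.1 *Fix $\tau\in(0,1)$. There are constants $c_*,C_*>0$, not depending on $A$, such that for each fixed $A$, with probability tending to one,*

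$$
|R|_q\le C_*\sigma\qquad\text{and}\qquad|\xi|_{q,B}\ge c_*\sqrt A\,\sigma
$$

*for every set $B\subset\{1,\dots,M-A\}$ of at least $\tau M$ consecutive indices.*

**Proof.** Both $n^{-1}\log n$ and $n^{-1/2}A/M$ are $o(\sigma)$. By (5), we may therefore replace $V$ by $n^{-1/2}W_n$. The variables $\sqrt{nM}R_j$, $1\le j\le M$, are then i.i.d. with a fixed sub-Gaussian law. The first bound follows from the law of large numbers if $q<\infty$, and from a union bound if $q=\infty$.

Every $B$ contains one of a bounded number of fixed blocks of $\lfloor\tau M/3\rfloor$ consecutive indices. Within each residue class modulo $A$, the variables $\sqrt{nM/A}\,\xi_j$ are independent standard normal. For $q<\infty$, apply the law of large numbers to each class in each block, and sum over the classes. For $q=\infty$, the maximum over one class in a block is $\{1+o_p(1)\}\sqrt{2\log M}$, and $\log M\sim(\log n)/(2\beta+1)$. ∎

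We also need a deterministic bound. Extend $Q$ by $Q(t+1)=Q(t)+1$, and let $\zeta=V\circ Q^{-1}$. The distributional derivative of $\zeta$ is the periodized empirical measure of the $g(X_i)$, minus $f_Y$. For a Schwartz function $L$, write $L_M(y)=ML(My)$.

Suppose $Q'\ge c$ on an interval $I$, apart from integer points, and let $t\in I$ lie in cell $j$. Then

$$
\int_{Q(I)}|L_M(Q(t)-y)|\,|\zeta(y)-V(t)|\,dy\le CR_j^*,\qquad R_j^*=\sum_{i\in\mathbb Z}\frac{R_i}{(1+|i-j|)^2}.\tag{A5}
$$

Indeed, for $y=Q(t')$, the difference $|V(t')-V(t)|$ is at most the sum of the $R_i$ over the cells between $t$ and $t'$. Cell $i$ occurs only if $M|Q(t)-y|\ge c(|i-j|-1)$, and the tail of $L$ gives (A5). By Minkowski's inequality, $|R^*|_q\le C|R|_q$.

### A.4. Proof of Theorem 4.1(b)

Write $\hat f=(T\circ g)g'$ and $\varepsilon=\|\hat f-f\|_q$. If $c_0/h<M$, then $T$ has degree less than $M/c_0$, and part (a) gives the result. Suppose therefore that $c_0/h\ge M$. The Fourier coefficients of $T$ then equal the empirical ones for $|s|\le M$.

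Fix a real Schwartz function $K$ with integral one whose Fourier transform is supported in $[-1,1]$. Put $z=K_M*\zeta$. Comparing Fourier coefficients gives

$$
z'=K_M*(T-f_Y).
$$

Every $g\in\mathcal G$ has $\max g'\ge1$ and $|g''|\le C$. Hence there is a $\tau>0$ such that each $g$ admits an interval $I\subset[0,1]$ of length $6\tau$ with $g'\ge1/2$ on $F^{-1}(I)$. On $I$ we have $c\le Q'\le C$.

Let $I'$ be the middle third of $I$. The distance from $Q(I')$ to the complement of $Q(I)$ is bounded below. Splitting the convolution into the parts inside and outside $Q(I)$ gives

$$
\|(z\circ Q)'\|_{L^q(I')}\le C\|T-f_Y\|_{L^q(Q(I))}+C\|T-f_Y\|_1\le C\varepsilon.\tag{A6}
$$

The last step uses $g'\ge1/2$ on $F^{-1}(I)$, and the identity $\|T-f_Y\|_1=\|\hat f-f\|_1$.

For $j/M\in I'$, inequality (A5), the bound $|V|\le1$ and the rapid decay of $K$ give

$$
|z(Q(j/M))-V(j/M)|\le CR_j^*+C/n.\tag{A7}
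$$

Let $B$ consist of the $j$ with $[j/M,(j+A)/M]\subset I'$. For large $n$ it has at least $\tau M$ elements. For $j\in B$, (A7) implies

$$
|\xi_j|\le\int_{j/M}^{(j+A)/M}|(z\circ Q)'|+C(R_j^*+R_{j+A}^*)+C/n.
$$

Take the norm $|\cdot|_{q,B}$. Use Hölder's inequality on each cell, then (A6), and note that $1/n\le\sigma$. On the event of Lemma A.1 we obtain

$$
c_*\sqrt A\,\sigma\le C\,\frac AM\,\varepsilon+C_1\sigma ,
$$

where $C$ and $C_1$ do not depend on $A$. Fix $A$ with $c_*\sqrt A\ge2C_1$. Then $\varepsilon\ge cM\sigma\ge c'\rho_n(\beta)$. The event depends only on $V$, so the bound holds simultaneously for all $g$, $h$ and $\omega$. ∎

### A.5. Proof of Theorem 5.1

(a) Openness follows from Remark 2.2. For density, note that $g=g_\theta$ has order $k+1$ exactly when

$$
F_1\equiv F_0\circ g_0^{-1}\circ g_1\pmod{t^{k+2}}.
$$

Fix $f(0),\dots,f^{(k)}(0)$. The vectors $(f(1),\dots,f^{(k)}(1))$ satisfying this relation for some $\theta$ form a Lipschitz image of $\Theta\subset\mathbb R^k$ in $\mathbb R^{k+1}$. This is a Lebesgue null set. We can leave it by adding to $f$ an arbitrarily small smooth function that has integral zero and vanishes near $0$.

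(b) Since the $\Delta_j$ are linear, we may omit the normalizing constant in (6). Then $g_1(t)\equiv t$ modulo $t^{k+1}$. Order $k$ is thus equivalent to $g_0\equiv F_1^{-1}\circ F_0$ modulo $t^{k+1}$. Differentiating and taking logarithms shows that this is equivalent to (7). ∎

### A.6. Proof of Theorem 6.1

The estimator of $f^{(j)}(e)$ has bias $O(b^{k-j})$ and variance $O(n^{-1}b^{-2j-1})=O(b^{2k-2j})$. Its error is therefore $O_p(b^{k-j})$. Since $\beta\ge k$, we also have $b=O(h)$.

With probability tending to one, $\hat g'\ge c$ and the first $r+1$ derivatives of $\hat g$ are bounded by a constant. For the second rule, this follows from the continuity of (7) in the boundary data. For the first rule, the construction in Theorem 3.2(a) works with one value of $\lambda$ throughout a neighborhood of the true data. It supplies a feasible polynomial with slope bounded below. We work on this event, and $f_Y$ now denotes the function $(f/\hat g')\circ\hat g^{-1}$.

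For $j<k$, the jump $J_j$ is a smooth function of the endpoint derivatives of $\hat g$ and of $f^{(i)}(e)$, $i\le j$. It vanishes when the latter are replaced by their estimates. Hence

$$
J_j=O_p(h^{k-j}),\qquad0\le j<r,\tag{A8}
$$

where the case $j=k$, if it occurs, is just boundedness.

Let $K(y)=\int\omega(t)e^{2\pi\mathrm ity}dt$. This is a Schwartz function with integral one and vanishing higher moments. With $M=1/h$, we have $\hat f=(T\circ\hat g)\hat g'$ and

$$
T-f_Y=(K_M*f_Y-f_Y)+M\,(K')_M*\zeta.\tag{A9}
$$

Since $\int K'=0$, we can apply (A5) to the second term with $L=K'$ and $I=\mathbb R$. By Lemma A.1, its $L^q$ norm is at most $CM|R|_q=O_p\{\rho_n(\beta)\}$.

For the first term, let $0<|y|\le1/2$. Taylor's formula, with the jumps at zero included, gives for almost every $v\in\mathbb R$

$$
\Big|f_Y(y+v)-\sum_{j<r}f_Y^{(j)}(y)\frac{v^j}{j!}\Big|\le C|v|^r+\mathbf 1\{|v|\ge|y|\}\sum_{j<r}|J_j||v|^j .
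$$

For $|v|\ge1/2$ this follows from boundedness alone. Integrating against $K_M$ yields

$$
|K_M*f_Y(y)-f_Y(y)|\le Ch^r+C(1+|y|/h)^{-2}\sum_{j<r}|J_j|h^j .
$$

By (A8), the $L^q$ norm over one period is $O_p(h^r+h^{k+1/q})=O_p\{\rho_n(\beta)\}$.

Finally, $c\le\hat g'\le C$ implies $\|\hat f-f\|_q\le C\|T-f_Y\|_q$. Together with (A9), this completes the proof. ∎
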